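\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\prd}{\mathscr{P}_2(\rd)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bb}{\mathrm{b}}
\newcommand{\kap}{\varkappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}

\title{Bounds of the value function in the Wasserstein space
without the Moreau--Yosida regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

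\begin{document}
\maketitle

\begin{abstract}
Averboukh and Volkov showed that, for a controlled nonlocal continuity equation,
proximal super- and subsolutions of the Bellman equation bound the value function,
and that a supersolution generates feedback strategies which almost achieve its
bound. We give a short proof. The Ekeland inequality at each sampling time is
tested with the Ekeland point of the preceding one. The resulting sum telescopes
to an approximate chain rule for uniformly continuous functions, and both bounds
follow from this rule as in the smooth verification theorem. Two examples show
that the feedback statement needs a correction when the data are rough in time.
The proof covers the corrected statement.

\medskip\noindent\textbf{MSC 2020:} 49J52, 49L25, 49N35, 93C20.
\end{abstract}

\section{Introduction}

\paragraph{Overview of the main results.}
Consider the problem
\begin{gather}
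\text{minimize }\int_{s_*}^T L(t,m_t,u(t))\,dt+G(m_T),\label{eq:cost}\\
\partial_t m_t+\operatorname{div}\big(f(t,x,m_t,u(t))m_t\big)=0,\qquad
u(t)\in U,\qquad m_{s_*}=\mu_*.\label{eq:dyn}
\end{gather}
The main result of Averboukh and Volkov~\cite[Sections 6 and 7]{AV} has two
parts. First, the value function satisfies $\psi\le\Val\le\varphi$ whenever
$\psi$ and $\varphi$ are uniformly continuous proximal sub- and supersolutions of
the Bellman equation with $\psi(T,\cdot)\le G\le\varphi(T,\cdot)$. Second,
proximal aiming built on $\varphi$ guarantees the cost $\varphi+\eta$, uniformly
over a bounded set of initial positions. These statements are
Theorems~\ref{th:upper} and~\ref{th:lower} below.

The proof in \cite{AV} follows the Moreau--Yosida regularization
$\varphi_\kap(z)=\inf_w[\varphi(w)+q(z,w)]$ along a motion, where $q$ is a
quadratic penalty. The infimum need not be attained, so the strategy is defined
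through Ekeland points. Much of the work consists in comparing these points with
minimizing sequences, and $\varphi_\kap$ with $\varphi$.

Our observation is that the infimum is never needed. Let $z_i$ be the position at
the $i$-th sampling time, let $w_i$ be its Ekeland point, and put
$V_i=\varphi(w_i)+q(z_i,w_i)$. The inequality that defines $w_{i+1}$, tested with
$w_i$, reads
\[
V_{i+1}-V_i\le q(z_{i+1},w_i)-q(z_i,w_i)+O(\eps).
\]
The right-hand side does not contain $\varphi$ and is estimated by expanding a
square. The same expansion produces the proximal subgradient. Thus the
regularization, the minimizing sequences and the lemmas about them drop out.
Summation over $i$ gives a chain rule (Lemma~\ref{lm:chain}) valid for every
uniformly continuous function and every control, so one estimate serves both
bounds. No result of \cite{AV} is used.

We prove the bounds $\psi\le\Val\le\varphi$ under the hypotheses of \cite{AV}.
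The feedback statement cannot be proved exactly as printed there, for two
reasons.
\begin{itemize}
\item It needs $L$ to be uniformly continuous in time. This is used in the proof
in \cite{AV} but is not among the hypotheses. Without it, the statement can fail
for every strategy (Example~\ref{ex:L}).
\item The penalty in \cite{AV} gives the time variable the weight $\lambda=1$.
We recover that strategy whenever condition~\eqref{eq:lambda} below holds with
$\lambda=1$, for instance if $f$ is Lipschitz in time or $\varphi$ is Lipschitz.
Otherwise it can fail (Example~\ref{ex:f}), while a larger weight always works.
\end{itemize}

\paragraph{Related works.}
Proximal aiming is due to Clarke, Ledyaev, Subbotin and their coauthors;
see~\cite{CLS}. It descends from the extremal shift rule of Krasovskii and
Subbotin~\cite{KS}, and so does the idea of using the old minimizer as a
competitor at the next sampling time. We apply this idea directly to Ekeland
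points. In the Wasserstein space, aiming at Ekeland points was introduced by
Volkov~\cite{Volkov} for stabilization and by Averboukh and Volkov~\cite{AV} for
problem \eqref{eq:cost},~\eqref{eq:dyn}. Both papers argue through the
regularization. Lemma~\ref{lm:aim} is essentially theirs, and its claim on
barycenters goes back to Jimenez, Marigonda and Quincampoix~\cite{JMQ}; we
include the proofs. Representing measures by random vectors is Lions' lifting. A
separate penalty scale for time is a standard device in comparison proofs for
viscosity solutions.

Bounds of a value function can also be derived from a comparison principle.
See~\cite{JMQ} and the recent work~\cite{BL}, which treat other Hamiltonians and
other notions of solution. That route requires showing first that the value
function is a viscosity solution, and it does not produce a strategy. Here we use
neither the viscosity property of $\Val$ \cite[Section 5]{AV}, nor its
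continuity, nor dynamic programming.

\paragraph{Structure of the paper.}
Section~\ref{sect:notation} fixes the notation and states the classical facts we
rely on. Section~\ref{sect:nonsmooth} deals with proximal subgradients and aiming
points. Section~\ref{sect:control} describes the control problem and proves the
chain rule. The feedback strategies and the upper bound are obtained in
Section~\ref{sect:upper}, and the lower bound in Section~\ref{sect:lower}. The
Appendix contains the two examples, which play no role in the proofs.

\section{General notation}\label{sect:notation}

\begin{itemize}
\item $\prd$ is the space of Borel probabilities with finite second moment, $W_2$
is the Wasserstein metric, and $\varsigma(m)\triangleq W_2(m,\delta_0)$. This
space is complete, and a subset with uniformly integrable second moments is
relatively compact \cite[Proposition 7.1.5]{AGS}.

\item For a random vector $X$, we put $\|X\|\triangleq(\E|X|^2)^{1/2}$. One has
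$W_2(\Law X,\Law Y)\le\|X-Y\|$, and the pair $(X,Y)$ is \emph{optimal} if
equality holds. Optimal pairs with prescribed laws in $\prd$ exist. By the
Knott--Smith criterion \cite[Theorem 2.12]{Villani}, a square integrable pair
$(X,Y)$ is optimal if and only if $X\in\partial g(Y)$ a.s.\ for some proper lower
semicontinuous convex function $g$.

\item If $\gamma=\Law(Y,P)\in\mathscr{P}_2(\rd\times\rd)$, its \emph{barycenter}
is $\bb[\gamma](y)\triangleq\E[P\,|\,Y=y]$.

\item $\dis^-(\nu)$ is the set of maps $c(F-\operatorname{Id})$, where $c\ge0$,
$F\in L^2(\nu;\rd)$, and the pair $(F(Y),Y)$ is optimal when $\Law Y=\nu$. We put
$\dis^+(\nu)\triangleq-\dis^-(\nu)$.

\item The distance between positions $z=(s,\mu)$ and $w=(t,\nu)$ is
$\dd(z,w)\triangleq(|s-t|^2+W_2^2(\mu,\nu))^{1/2}$.

\item (Ekeland's principle~\cite{Ekeland}) Let $F$ be lower semicontinuous and
bounded below on a complete metric space $(Q,\dd)$, let $F(z)<\infty$ and
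$\eps>0$. Then there is $w\in Q$ such that $F(w)+\eps\dd(z,w)\le F(z)$ and
$F(w)\le F(w')+\eps\dd(w,w')$ for all $w'\in Q$.
\end{itemize}

\section{Nonsmooth analysis}\label{sect:nonsmooth}

Fix $R>0$ and put
\[
D\triangleq\{m:\varsigma(m)\le R\},\qquad
D^{(1)}\triangleq\{m:\varsigma(m)\le R+1\},\qquad
Q\triangleq[0,T]\times D^{(1)}.
\]
A point $(t,\nu)\in Q$ is \emph{interior} if $0<t<T$ and $\varsigma(\nu)<R+1$.
Let $\varphi:Q\to\mathbb{R}$ be uniformly continuous, with modulus
$\omega(r)\triangleq\sup\{|\varphi(z)-\varphi(w)|:\dd(z,w)\le r\}$. Dilations
join every point of $Q$ to $(0,\delta_0)$ by curves of uniformly bounded length,
so $\varphi$ and $\omega$ are bounded.

\subsection{Sub- and superdifferentials}

The next definition is that of \cite{AV}, written in terms of random vectors.

\begin{definition}
Let $w=(t,\nu)$ be interior, let $a\in\mathbb{R}$, and let
$\gamma\in\mathscr{P}_2(\rd\times\rd)$ have first marginal $\nu$. We write
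$(a,\gamma)\in\partial^-_{P,\eps}\varphi(w)$ if, for some $\sigma\ge0$,
\begin{equation}\label{eq:prox}
\begin{split}
\varphi(w')-\varphi(w)\ge{}& a(t'-t)+\E[P\cdot(Y'-Y)]\\
&-\sigma\big(|t'-t|^2+\|Y'-Y\|^2\big)-\eps\dd(w,w')
\end{split}
\end{equation}
for all $w'=(t',\nu')$ near $w$ and all triples $(Y,P,Y')$ with
$\Law(Y,P)=\gamma$, $\Law Y'=\nu'$. We write
$(a,\Law(Y,P))\in\partial^+_{P,\eps}\varphi(w)$ if
$(-a,\Law(Y,-P))\in\partial^-_{P,\eps}(-\varphi)(w)$.
\end{definition}

\subsection{Aiming points}

Let $\kap,\eps>0$ and $\lambda\ge1$. For $z=(s,\mu)$ and $w=(t,\nu)$, put
\[
q(z,w)\triangleq\frac{\lambda^2|s-t|^2+W_2^2(\mu,\nu)}{2\kap^2}.
\]
Given $z\in[0,T]\times D$, Ekeland's principle provides $w\in Q$ such that
\begin{align}
\varphi(w)+q(z,w)&\le\varphi(z)-\eps\dd(z,w),\label{eq:E1}\\
\varphi(w)+q(z,w)&\le\varphi(w')+q(z,w')+\eps\dd(w,w')
\quad\text{for all }w'\in Q.\label{eq:E2}
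\end{align}
Take any such $w$ and any optimal pair $(X,Y)$ with laws $\mu$ and $\nu$, and set
\[
a\triangleq\frac{\lambda^2(s-t)}{\kap^2},\qquad
P\triangleq\frac{X-Y}{\kap^2},\qquad
\gamma\triangleq\Law(Y,P),\qquad p\triangleq\bb[\gamma].
\]
We call $w$ an \emph{aiming point} and $(w,a,\gamma,p)$ \emph{aiming data} at $z$.

Let $z'=(s',\Law X')$ and $w'=(t',\Law Y')$, where $X',Y'$ are defined on the
same probability space as $X,Y$. Put $\tau\triangleq(s'-s)-(t'-t)$ and
$Z\triangleq(X'-X)-(Y'-Y)$. Since $W_2(\Law X',\Law Y')\le\|X-Y+Z\|$, expanding
the squares gives
\begin{equation}\label{eq:square}
q(z',w')-q(z,w)\le a\tau+\E[P\cdot Z]+\frac{\lambda^2\tau^2+\|Z\|^2}{2\kap^2}.
\end{equation}

Finally, define
\[
\rho=\rho(\kap)\triangleq\sup\{r\ge0:\ r^2\le2\kap^2\omega(r)\}.
\]
By monotonicity of $\omega$, we have $\rho^2\le2\kap^2\omega(\rho)$. As
$\kap\to0$, this gives first $\rho\to0$, since $\omega$ is bounded, and then
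$\rho/\kap\to0$.

\begin{lemma}\label{lm:aim}
Aiming data at $z=(s,\mu)$ have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|s-t|\le\rho/\lambda$, $\ \|X-Y\|\le\rho$, and
$\varphi(z)-\omega(\rho)\le\varphi(w)+q(z,w)\le\varphi(z)$.
\item If $\rho<1$ and $\rho<s<T-\rho$, then $w$ is interior,
$(a,\gamma)\in\partial^-_{P,\eps}\varphi(w)$, and $p\in\dis^-(\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The number $r\triangleq(2\kap^2q(z,w))^{1/2}$ is at least $\dd(z,w)$. So
\eqref{eq:E1} gives $r^2\le2\kap^2\omega(r)$, whence $r\le\rho$. This and
\eqref{eq:E1} imply all the claims.

(ii) The point $w$ is interior by (i). For any triple $(Y,P,Y')$ with
$\Law(Y,P)=\gamma$, the pair $(Y+\kap^2P,Y)$ is optimal with laws $\mu,\nu$.
Inserting \eqref{eq:square} with $s'=s$, $X'=X=Y+\kap^2P$ into \eqref{eq:E2}, we
obtain \eqref{eq:prox} with $\sigma=\lambda^2/(2\kap^2)$.

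By the Knott--Smith criterion, $X\in\partial g(Y)$ a.s.\ for a convex function
$g$. The set $\partial g(y)$ is closed and convex, so it contains
$F(y)\triangleq\E[X\,|\,Y=y]$ for $\nu$-a.e.\ $y$. By the same criterion,
$(F(Y),Y)$ is optimal. Hence $p=\kap^{-2}(F-\operatorname{Id})\in\dis^-(\nu)$.
\end{proof}

\section{Controlled continuity equation}\label{sect:control}

\subsection{Statement of the problem}

As in \cite{AV}, the functions $f$ and $L$ are continuous, and
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is a compact metric space;
\item\label{C:time}
$|f(s,x,m,u)-f(t,x,m,u)|\le\omega_f(|s-t|)(1+|x|+\varsigma(m))$, where $\omega_f$
is continuous, $\omega_f(0)=0$ and, without loss of generality, $\omega_f$ is
nondecreasing;
\item\label{C:Lip} $f$ is Lipschitz in $(x,m)$, uniformly in $(t,u)$;
\item\label{C:L} $L$ is Lipschitz in $m$, uniformly in $(t,u)$.
\end{enumerate}
In particular, $|f|\le C_1(1+|x|+\varsigma(m))$ for some constant $C_1$, and $L$
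is bounded on $Q\times U$. No regularity of $G$ will be needed.

A \emph{relaxed control} on $[s_*,T]$ is a measure $\xi$ on $[s_*,T]\times U$
whose first marginal is the Lebesgue measure. An ordinary control $u(\cdot)$
corresponds to $\xi(du|t)=\delta_{u(t)}$. The \emph{motion} $m_\cdot$ generated
by $\xi$ from $(s_*,\mu_*)$ is the solution of \eqref{eq:dyn} with the velocity
$\int_Uf(t,x,m_t,u)\xi(du|t)$. We use its standard description by characteristics
(see \cite[Chapter 8]{AGS}): if $\Law X_s=m_s$, then the solution of
\begin{equation}\label{eq:char}
X_r=X_s+\int_{[s,r]\times U}f(t,X_t,m_t,u)\,\xi(d(t,u))
\end{equation}
satisfies $\Law X_r=m_r$ for $r\ge s$. The cost and the value function are
\begin{gather*}
J[s_*,\mu_*,\xi]\triangleq\int_{[s_*,T]\times U}L(r,m_r,u)\,\xi(d(r,u))+G(m_T),\\
\Val(s_*,\mu_*)\triangleq\inf_\xi J[s_*,\mu_*,\xi].
\end{gather*}

Let $D_0\subset\prd$ be bounded, and let $K$ be the set of measures visited by
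motions starting in $[0,T]\times D_0$. Gronwall's inequality gives
$|X_r|\le c(1+|X_{s_*}|+\varsigma(\mu_*))$, where $c$ depends only on $C_1$ and
$T$. Hence $K$ is bounded, and it is relatively compact if $D_0$ is a singleton.
From now on, $R$ is any radius for which $K\subset D$.

For $w=(t,\nu)$ and $p\in L^2(\nu;\rd)$, put
\[
\HH(w,p,u)\triangleq\int_{\rd}p(y)\cdot f(t,y,\nu,u)\,\nu(dy)+L(t,\nu,u),\qquad
H(w,p)\triangleq\min_{u\in U}\HH(w,p,u).
\]
The Bellman equation is $\partial_t\varphi+H(t,\nu,\nabla_\nu\varphi)=0$.

\begin{definition}\label{def:sol}
A uniformly continuous function $\varphi:Q\to\mathbb{R}$ is a \emph{proximal
supersolution} if there are $C,\eps_0>0$ such that
\[
a+H(w,\bb[\gamma])\le C\eps
\]
for all interior $w=(t,\nu)$, $\eps\in(0,\eps_0)$ and
$(a,\gamma)\in\partial^-_{P,\eps}\varphi(w)$ with $\bb[\gamma]\in\dis^-(\nu)$. A
\emph{proximal subsolution} is defined in the same way, with
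$\partial^+_{P,\eps}$, $\dis^+$ and the inequality $a+H(w,\bb[\gamma])\ge-C\eps$.
\end{definition}

\subsection{Approximate chain rule}

We let the weight $\lambda=\lambda(\kap)\ge1$ be any function satisfying
\begin{equation}\label{eq:lambda}
\kap^{-2}\rho\,\omega_f(\rho/\lambda)\to0\quad\text{as }\kap\to0.
\end{equation}
This does not restrict the data: since $\rho=o(\kap)$, it suffices to take
$\lambda$ so large that $\omega_f(\rho/\lambda)\le\kap$. One can take
$\lambda\equiv1$ if $\omega_f(r)=O(r)$, and also if $\varphi$ is Lipschitz,
because then $\rho=O(\kap^2)$.

Put $\omega_L(r)\triangleq\sup\{|L(s,m,u)-L(t,m,u)|:|s-t|\le r,\ m\in K,\ u\in U\}$.
Estimates that are uniform over $D_0$ require
\begin{equation}\label{eq:L}
\omega_L(r)\to0\quad\text{as }r\to0.
\end{equation}
If $D_0$ is a singleton, \eqref{eq:L} holds automatically, because $K$ is then
relatively compact.

\begin{lemma}\label{lm:chain}
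Let $\varphi$ be uniformly continuous on $Q$, and let \eqref{eq:lambda} and
\eqref{eq:L} hold. There are a constant $M$ and a function $e(\kap,\alpha)$ with
$\lim_{\kap\to0}\lim_{\alpha\to0}e(\kap,\alpha)=0$ that have the following
property. Let $\rho(\kap)<1$, $\eps>0$, and let
\begin{itemize}
\item $m_\cdot$ be the motion generated by a relaxed control $\xi$ from
$(s_*,\mu_*)\in[0,T]\times D_0$;
\item $s_*=s_0<\dots<s_n=T$ be a partition with steps at most $\alpha$;
\item $(w_i,a_i,\gamma_i,p_i)$ be aiming data at $z_i\triangleq(s_i,m_{s_i})$.
\end{itemize}
Then
\begin{equation}\label{eq:chain}
\begin{split}
&\varphi(T,m_T)-\varphi(s_*,\mu_*)+\int_{[s_*,T]\times U}L(r,m_r,u)\,d\xi\\
&\quad\le\sum_{i:\ \rho<s_i<T-\rho}\ \int_{[s_i,s_{i+1}]\times U}
\big[a_i+\HH(w_i,p_i,u)\big]\,d\xi+e(\kap,\alpha)+Mn\eps.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Choose $M$, depending only on $f$, $L$, $R$ and $T$, that exceeds $1+2R$,
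$\operatorname{diam}Q$, $\sup_{Q\times U}|L|$, $1+C_1(1+2R)$ and twice the
Lipschitz constants in \ref{C:Lip} and \ref{C:L}. By \eqref{eq:char}, the curves
$r\mapsto X_r$ and $r\mapsto(r,m_r)$ are $M$-Lipschitz with respect to
$\|\cdot\|$ and $\dd$. Put $V_i\triangleq\varphi(w_i)+q(z_i,w_i)$.

\emph{One step.} Fix $i<n$, and write $h=s_{i+1}-s_i$,
$S_i=[s_i,s_{i+1}]\times U$, $w_i=(t,\nu)$. Let $X,Y,P$ be the random vectors
that define the aiming data at $z_i$, and let $X_r$ solve \eqref{eq:char} with
$X_{s_i}=X$. We apply \eqref{eq:E2} at $z_{i+1}$ with the competitor $w'=w_i$,
and then \eqref{eq:square} with $X'=X_{s_{i+1}}$, $Y'=Y$:
\begin{equation}\label{eq:key}
\begin{split}
V_{i+1}-V_i&\le q(z_{i+1},w_i)-q(z_i,w_i)+M\eps\\
&\le\int_{S_i}\big(a_i+\E[P\cdot f(r,X_r,m_r,u)]\big)\,d\xi
+\frac{\lambda^2+M^2}{2\kap^2}h^2+M\eps.
\end{split}
\end{equation}
By Lemma~\ref{lm:aim}(i), $\|P\|\le\rho/\kap^2$ and, for $r\in[s_i,s_{i+1}]$,
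\[
|r-t|\le\theta\triangleq\rho/\lambda+\alpha,\qquad
W_2(m_r,\nu)\le\|X_r-Y\|\le\delta\triangleq\rho+M\alpha.
\]
Changing first the time and then the remaining arguments, we get
\begin{align*}
\|f(r,X_r,m_r,u)-f(t,Y,\nu,u)\|&\le M(\omega_f(\theta)+\delta),\\
|L(r,m_r,u)-L(t,\nu,u)|&\le\omega_L(\theta)+M\delta.
\end{align*}
Since $\E[P\cdot f(t,Y,\nu,u)]+L(t,\nu,u)=\HH(w_i,p_i,u)$, inequality
\eqref{eq:key} yields
\begin{equation}\label{eq:step}
V_{i+1}-V_i+\int_{S_i}L(r,m_r,u)\,d\xi
\le\int_{S_i}\big[a_i+\HH(w_i,p_i,u)\big]\,d\xi+he_1+M\eps,
\end{equation}
where
\[
e_1\triangleq\frac{\lambda^2+M^2}{2\kap^2}\alpha
+\frac{M\rho}{\kap^2}\big(\omega_f(\theta)+\delta\big)+\omega_L(\theta)+M\delta.
\]

\emph{Summation.} Let $k,\dots,l-1$ be the indices with $\rho<s_i<T-\rho$. If
there are none, put $k=l=0$. Sum \eqref{eq:step} over these indices, and note
that $\varphi(z_l)-\varphi(z_k)\le V_l-V_k+\omega(\rho)$ by
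Lemma~\ref{lm:aim}(i). Each of the two remaining intervals $[s_*,s_k]$ and
$[s_l,T]$ has length at most $2\rho+\alpha$. On each of them, the increment of
$\varphi(r,m_r)$ plus the integral of $L$ is therefore at most
$\omega(\beta)+\beta$, where $\beta\triangleq M(2\rho+\alpha)$. This proves
\eqref{eq:chain} with
\[
e(\kap,\alpha)\triangleq Te_1+\omega(\rho)+2\omega(\beta)+2\beta.
\]
This function is nondecreasing in $\alpha$. Its iterated limit is zero by
\eqref{eq:lambda}, \eqref{eq:L} and $\rho=o(\kap)$.
\end{proof}

\section{Feedback strategies and upper bound of the value function}
\label{sect:upper}

A \emph{feedback strategy} is any map $\mathfrak{u}:[0,T]\times D\to U$. Given
$(s_*,\mu_*)\in[0,T]\times D_0$ and a partition $\Delta=\{s_i\}_{i=0}^n$ of
$[s_*,T]$, it generates a motion by holding the control
$\mathfrak{u}(s_i,m_{s_i})$ on $[s_i,s_{i+1})$. Denote the resulting cost by
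$\mathfrak{J}[s_*,\mu_*,\mathfrak{u},\Delta]$.

To define \emph{proximal aiming}, fix arbitrary aiming data $(w,a,\gamma,p)$ at
each $z$ and choose
\begin{equation}\label{eq:strategy}
\mathfrak{u}_\kap^\eps(z)\in\operatorname*{Argmin}_{u\in U}\HH(w,p,u).
\end{equation}

\begin{theorem}\label{th:upper}
Let $\varphi$ be a proximal supersolution with $\varphi(T,\cdot)\ge G$ on $D$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\lambda$ satisfy \eqref{eq:lambda}, and assume \eqref{eq:L}. For every
$\eta>0$, there is a set $\mathscr{S}(\eta)$ of tuples
$(\kap,\eps,\alpha_*,\alpha^*)$ such that
\begin{equation}\label{eq:guarantee}
\mathfrak{J}[s_*,\mu_*,\mathfrak{u}_\kap^\eps,\Delta]\le\varphi(s_*,\mu_*)+\eta
\end{equation}
for all these tuples, all $(s_*,\mu_*)\in[0,T]\times D_0$ and all partitions with
$\alpha_*\le s_{i+1}-s_i\le\alpha^*$. This set contains
$(\kap,\eps,\sqrt\eps,\alpha^*)$ whenever $\kap$, then $\alpha^*$, and then
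$\eps$ are chosen small enough.
\item Whether or not \eqref{eq:L} holds, $\Val\le\varphi$ on $[0,T]\times D_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\mathscr{S}(\eta)$ consist of the tuples of positive numbers with
\[
\rho(\kap)<1,\qquad\eps<\eps_0,\qquad\alpha_*\le\alpha^*,\qquad
e(\kap,\alpha^*)+(C+M/\alpha_*)T\eps\le\eta.
\]
It contains the tuples named in the statement, because the iterated limit of $e$
is zero. Apply Lemma~\ref{lm:chain} to the motion generated by
$\mathfrak{u}_\kap^\eps$, with the aiming data used by the strategy. By
\eqref{eq:strategy}, the $i$-th integrand on the right of \eqref{eq:chain} equals
$a_i+H(w_i,p_i)$ $\xi$-a.e. By Lemma~\ref{lm:aim}(ii) and
Definition~\ref{def:sol}, this is at most $C\eps$. Since $n\le T/\alpha_*$ and
$G(m_T)\le\varphi(T,m_T)$, we obtain \eqref{eq:guarantee}.

(b) Given $\mu_*\in D_0$, apply (a) with $\{\mu_*\}$ in place of $D_0$ and the
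same ball $D$. Then \eqref{eq:L} holds, and
$\Val(s_*,\mu_*)\le\varphi(s_*,\mu_*)+\eta$ for every $\eta>0$.
\end{proof}

\begin{remark}
For $\lambda=1$, \eqref{eq:strategy} is the strategy of \cite[Section 6]{AV} with
two misprints corrected. The formula there has $\operatorname{Argmax}$ and
integrates against $\mu$, although the proof needs the minimum defining $H$, and
$p$ is defined only $\nu$-a.e. The quantity in \eqref{eq:lambda} arises in that
proof as well, but the factor $\kap^{-2}$ is missing from the error term denoted
there by $\varrho_7'$.
\end{remark}

\section{Lower bound of the value function}\label{sect:lower}

\begin{theorem}\label{th:lower}
Let $\psi$ be a proximal subsolution with $\psi(T,\cdot)\le G$ on $D$. Then
$\Val\ge\psi$ on $[0,T]\times D_0$.
\end{theorem}

\begin{proof}
Fix $(s_*,\mu_*)$ and a relaxed control $\xi$. Apply Lemma~\ref{lm:chain} with
$-\psi$, $-L$ and $\{\mu_*\}$ in place of $\varphi$, $L$ and $D_0$, and with any
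$\lambda$ satisfying \eqref{eq:lambda}. Condition \eqref{eq:L} is automatic. By
Lemma~\ref{lm:aim}(ii), for each index in the sum,
$\partial^+_{P,\eps}\psi(w_i)$ has an element with time component $-a_i$ and
barycenter $-p_i$, which lies in $\dis^+$. So, for $\eps<\eps_0$ and every
$u\in U$, the $i$-th integrand on the right of \eqref{eq:chain} is
\[
a_i-\HH(w_i,-p_i,u)\le-\big[-a_i+H(w_i,-p_i)\big]\le C\eps,
\]
where $\HH$ and $H$ refer to the original $L$. Together with
$\psi(T,m_T)\le G(m_T)$, this gives
\[
\psi(s_*,\mu_*)-J[s_*,\mu_*,\xi]\le e(\kap,\alpha)+(CT+Mn)\eps.
\]
Let $\eps\to0$ with the partition fixed, then $\alpha\to0$, then $\kap\to0$.
\end{proof}

The same bounds hold for strict viscosity solutions. In \cite{AV}, a pair $(a,p)$
is a directional $\eps$-subgradient of $\varphi$ at $(t,\nu)$ if, for all
$(\tau,v)\in\mathbb{R}\times L^2(\nu;\rd)$ and $\Law Y=\nu$,
\[
\liminf_{\substack{h\downarrow0\\(\tau',v')\to(\tau,v)}}
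\frac{\varphi(t+h\tau',\Law(Y+hv'(Y)))-\varphi(t,\nu)}{h}
\ge a\tau+\int p\cdot v\,d\nu-\eps\|(\tau,v)\|.
\]
A \emph{strict viscosity supersolution} satisfies $a+H(t,\nu,p)\le C\eps$ for all
$t\in(0,T)$, $\eps>0$ and all such pairs, with $C$ uniform on bounded sets of
measures. Subsolutions are defined symmetrically.

\begin{corollary}
Let $\psi$ and $\varphi$ be a strict viscosity subsolution and supersolution,
uniformly continuous on bounded subsets of $[0,T]\times\prd$, with
$\psi(T,\cdot)\le G\le\varphi(T,\cdot)$. Then $\psi\le\Val\le\varphi$. In
particular, every strict viscosity solution in this class with terminal value $G$
equals $\Val$.
\end{corollary}

\begin{proof}
Taking $t'=t+h\tau'$ and $Y'=Y+hv'(Y)$ in \eqref{eq:prox} shows that
$(a,\bb[\gamma])$ is a directional $\eps$-subgradient whenever $(a,\gamma)$ is a
proximal one. The same holds for supergradients. Hence
Theorems~\ref{th:upper}(b) and~\ref{th:lower} apply to every bounded $D_0$.
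\end{proof}

\appendix
\section{Two examples with rough dependence on time}

In both examples, $d=1$, $T=1$ and $D_0=\{m:\varsigma(m)\le1\}$.

\begin{example}[Condition \eqref{eq:L} cannot be omitted from
Theorem~\ref{th:upper}(a)]\label{ex:L}
The ball $D_0$ is complete and not compact. So, for some $c>0$, it contains a
sequence $\mu_j$ with mutual distances at least $3c$. Let $U=\{-1,1\}$, $f=0$,
$G=0$, and
\begin{gather*}
\ell(t,m)\triangleq\sum_{j\ge1}\big(c-W_2(m,\mu_j)\big)_+\sin jt,\\
L(t,m,u)\triangleq u\,\ell(t,m),\qquad
\varphi(t,m)\triangleq-\int_t^1|\ell(r,m)|\,dr.
\end{gather*}
Locally, at most one term of the sum is nonzero. So $L$ is continuous,
(C1)--(C4) hold, and $\varphi$ is Lipschitz. Taking $Y'=Y$ and $t'\downarrow t$
in \eqref{eq:prox} gives $a\le|\ell(w)|+\eps$. Since $H=-|\ell|$, the function
$\varphi$ is a proximal supersolution.

Fix $s_*\le1/2$ and a partition of $[s_*,1]$ with $n$ steps. From $(s_*,\mu_j)$,
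a control that is constant on each step has cost at least $-2cn/j$. However,
$\varphi(s_*,\mu_j)\to-2c(1-s_*)/\pi$ as $j\to\infty$. Thus, if $\eta<c/\pi$,
then \eqref{eq:guarantee} fails at $\mu_j$ for large $j$, whatever the strategy.
\end{example}

\begin{example}[The weight $\lambda=1$ can fail]\label{ex:f}
For $j\ge2$, let $x_j\triangleq3\cdot2^{-j}$ and
$\chi_j(x)\triangleq(2^{-j}-|x-x_j|)_+$. Let $g$ be $2$-periodic with
$g(t)=(2-|128t-2|)_+$ on $[0,2]$. Put $U=\{0,1\}$, $L=u$, and
\[
f(t,x,u)\triangleq1-u\sum_{j\ge2}\chi_j(x-t)\,g(8^jt).
\]
The series converges uniformly and the supports of the $\chi_j$ do not overlap.
So $f$ is uniformly continuous and Lipschitz in $x$, and (C1)--(C4) and
\eqref{eq:L} hold.

Choose a continuous compactly supported $\Phi:\mathbb{R}\to[-1,1]$ such that
$\Phi(x_j+b)=2^jb$ for $|b|\le2\cdot4^{-j}$ and all $j\ge2$. Let
$\varphi(t,m)\triangleq\Phi(\bar m-t)$, where $\bar m$ is the mean of $m$, and
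let $G\triangleq\varphi(1,\cdot)$. Taking $t'=t+h$, $Y'=Y+h$ and $h\downarrow0$
in \eqref{eq:prox} gives $a+\HH(w,\bb[\gamma],0)=a+\E P\le\sqrt2\,\eps$. Hence
$\varphi$ is a proximal supersolution.

Let $\lambda=1$, $\eps\le1$, $4^{-j-1}<\kap\le4^{-j}$ and
$\tau\triangleq2^j\kap^2$, so that $1/16<8^j\tau\le1$. Consider
$z=(s,\delta_{s+x_j})$ with $s\le1-8^{-j}$. For $w=(t,\nu)$ and
$b\triangleq\bar\nu-t-x_j$, we have
\[
\varphi(w)+q(z,w)\ge\Phi(x_j+b)+\frac{b^2}{4\kap^2}\ge-2^j\tau.
\]
Indeed, the middle expression is positive for $|b|>2\kap$ and equals
$2^jb+b^2/(4\kap^2)$ otherwise. Equality holds throughout at
$w=(s+\tau,\delta_{s+x_j-\tau})$. This point satisfies \eqref{eq:E1} and
\eqref{eq:E2}, and we take it as the aiming point. Then $p=2^j$ and
\[
\HH(w,p,1)-\HH(w,p,0)=1-(1-2^{j+1}\tau)\,g(8^j(s+\tau)),\qquad
1-2^{j+1}\tau\ge\tfrac78.
\]
So the strategy chooses $u=1$ if $g(8^j(s+\tau))\ge3/2$, which happens on the
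fraction $1/256$ of each period. It chooses $u=1$ only if $g(8^j(s+\tau))>0$. In
that case $8^js\in(-1,-1/32)$ modulo $2$, and so $g(8^jr)=0$ for
$s\le r\le s+8^{-j}/32$. The strategy thus pays for a control that has no effect.

Consequently, for steps at most $8^{-j}/32$, the motion from $(0,\delta_{x_j})$
is $m_r=\delta_{r+x_j}$ up to the time $1-8^{-j}$. Since $|f-1|\le1$, this gives
$|G(m_1)|\le4^{-j}$. As the mesh tends to zero, the lower limit of the cost is at
least $(1-2\cdot8^{-j})/256-4^{-j}$, whereas $\varphi(0,\delta_{x_j})=0$. Thus
\eqref{eq:guarantee} with $\eta=1/300$ fails for every small $\kap$, all
sufficiently fine partitions and every $\eps\le1$.
\end{example}

\end{document}
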